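# TD(0) Overtakes the Residual Gradient Algorithm after a Universal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual gradient algorithm performs gradient descent on the Bellman error, whereas TD(0) can increase this error by an arbitrarily large factor before it converges. Asymptotic convergence rates do not say how long the residual gradient algorithm can stay in the lead. We prove that, for a tabular value function, the lead lasts at most a universal number of that algorithm's own time constants. If both algorithms use the same learning rate and TD(0) does not overshoot its targets, then after twenty time constants the worst-case Bellman error of TD(0) is never again the larger one. For small learning rates one time constant suffices, which is optimal up to a factor of two. The result holds for every Markov chain, discount factor and sampling distribution. It fails for larger learning rates and under linear function approximation.

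## 1. Introduction

A basic task in Reinforcement Learning (RL) is policy evaluation: from observed transitions, an agent estimates the discounted reward that a fixed policy collects from each state. Two classical methods for this task are TD(0) (Sutton, 1988) and the residual gradient (RG) algorithm (Baird, 1995). The RG algorithm descends the mean squared Bellman error. TD(0) is in general not a gradient method, but it is usually found to be the faster of the two.

Schoknecht and Merke (2003) proved that TD(0) has the better asymptotic convergence rate when the representation is tabular, the states are sampled equally often, the eigenvalues are real and both learning rates are optimal. Their own gridworld experiment shows what such a statement leaves open. There the Bellman error of TD(0) climbs from about 0.02 to more than $10^{24}$, and it falls below that of the RG algorithm only in step 347. This suggests a question that does not seem to have been asked: *how late can the overtaking come?* One would expect the answer to depend on the number of states, the sampling frequencies or the Jordan blocks of the iteration matrix.

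Later comparisons address other aspects. Li (2008) bounds cumulative losses on adversarial sequences, and his bounds suggest that the RG algorithm yields the smaller temporal differences. Sharifnassab and Sutton (2023) show that the Bellman error is ill-conditioned, and Schnell et al. (2025) explain the speed of TD learning through its eigenspaces. Sharifnassab and Sutton (2026) show that expected tabular TD(0) descends the stationary-weighted *absolute* Bellman error (see also Frommer & Szyld, 2023), and they note that the squared error can increase. Such $\ell_1$ estimates, like the classical maximum-norm estimates (Bertsekas & Tsitsiklis, 1996), transfer to the squared error only with factors that grow with the number of states. Explicit bounds on transient growth in Hilbert space are due to Helffer and Sjöstrand (2010). We borrow two devices from that theory, but its bounds require an a priori estimate of the transient.

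In this paper we show that the overtaking time is bounded by a constant multiple of the time constant of the RG algorithm. From then on the comparison holds at every step with factor exactly one. We make no assumption on the eigenvalues or the sampling frequencies. We also bound the preceding rise of the error independently of the number of states, and we show that this bound has the correct order.

## 2. Synchronous Reinforcement Learning

We use the synchronous off-policy setting of Schoknecht and Merke (2003).

### 2.1. Tabular Policy Evaluation

Let a set of $m$ transitions between the states $s_1,\dots,s_N$ be given. State $s_i$ is the starting state of $d_i>0$ of them, and $D=\operatorname{diag}(d_i)$. The stochastic matrix $P$ holds the relative transition frequencies, the vector $R$ holds the average rewards, and $\gamma\in[0,1)$ is the discount factor. With $M=I-\gamma P$, the Bellman error of a table $w\in\mathbb R^N$ is

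$$E_B(w)=\frac1{2m}\,\|D^{1/2}(R-Mw)\|^2 .$$

It vanishes only at $w^*=M^{-1}R$. Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm induced by it. The proofs allow arbitrary positive $d_i$, for instance sampling probabilities.

### 2.2. The Two Algorithms

For a learning rate $\alpha>0$ the updates are

$$\text{TD(0):}\quad w^{n+1}=w^n+\alpha D(R-Mw^n),$$

$$\text{RG:}\quad w^{n+1}=w^n+\alpha M^\top D(R-Mw^n).$$

Let $\mu$ and $\mu_{\max}$ be the smallest and largest eigenvalues of the positive definite matrix $H=M^\top DM$. We call $1/(\alpha\mu)$ the *time constant* of the RG algorithm.

## 3. Convergence in Finite Time

### 3.1. Worst-Case Error Reduction

**Definition 1** *The worst-case error factor of an algorithm after $n$ steps is*

$$c(n)=\max_{w^0\ne w^*}\sqrt{E_B(w^n)/E_B(w^0)} .$$

The asymptotic convergence rate is the limit of $c(n)^{1/n}$. We study $c(n)$ itself.

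**Lemma 1** *Let $A=\alpha D^{1/2}MD^{1/2}$ and $T=I-A$. Then*

$$c_{TD}(n)=\|T^n\|,\qquad c_{RG}(n)=\max\{|1-\alpha\mu|,\,|1-\alpha\mu_{\max}|\}^n .$$

**Proof:** A step of TD(0) multiplies the vector $D^{1/2}(R-Mw)$ by $T$. A step of the RG algorithm multiplies it by $I-\alpha D^{1/2}MM^\top D^{1/2}$, which is symmetric and has the same eigenvalues as $I-\alpha H$. □

### 3.2. Learning Rate and Elapsed Time

Put $a_i=d_i(1-\gamma P_{ii})$, with extreme values $a_{\min}$ and $a_{\max}$, and define

$$\delta=\alpha\,a_{\max},\qquad \tau_n=(n+1)\,\alpha\mu .$$

TD(0) moves $w_i$ the fraction $\alpha a_i$ of the way to the value that solves the $i$-th Bellman equation. Thus $\delta\le1$ means that no entry overshoots. This range contains every $\alpha\le1/\max_i d_i$, and in particular value iteration. The number $\tau_n$ is the elapsed time, measured in time constants of the RG algorithm.

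### 3.3. Comparison of TD(0) and RG

The next theorem is our main result. Both theorems of this section are proved in the appendix.

**Theorem 1** *Let $P$, $D$ and $\gamma$ be arbitrary, and let both algorithms use the same learning rate, with $\delta\le1$. Then*

$$c_{TD}(n)\le(1-\alpha\mu)^n\le c_{RG}(n)\qquad\text{for every } n \text{ with }\ \tau_n\ge\max\{1,\,20\delta\}.$$

For $\delta\le1/20$ the guarantee begins after a single time constant. At that step the RG algorithm still retains more than one eighth of its initial Bellman error in the worst case, because $\alpha\mu\le\delta$ and $0.95^{40}>1/8$.

The second theorem also covers the time before the overtaking.

**Theorem 2** *Let $\delta\le1$. Then*

*(a) $c_{TD}(n)\le 1/\tau_n$ for all $n$;*

*(b) $c_{TD}(n)\le e\,(1-\alpha\mu)^n$ whenever $\tau_n\ge1$;*

*(c) $c_{TD}(n)\le(4/\tau_n)\big(1-\tfrac12\alpha\sqrt{\mu a_{\min}}\big)^{n+1}$ for all $n$.*

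Both theorems remain true if $\sqrt{E_B(w)}$ is replaced by $\|w-w^*\|$ in Definition 1. Part (c) shows that TD(0) is much faster when $\mu\ll a_{\min}$. Part (b) also gives a comparison in which each algorithm has its own learning rate.

**Corollary 1** *Let $K=\mu_{\max}/\mu$, $h=\max_iP_{ii}$ and $0<\varepsilon<1$. With $\alpha=1/a_{\max}$ we have $c_{TD}(n)\le\varepsilon$ for all*

$$n\ge\frac{K}{1-\gamma h}\Big(1+\ln\frac1\varepsilon\Big).$$

*At every constant learning rate, $c_{RG}(n)\le\varepsilon$ requires $n\ge\frac{K-1}2\ln\frac1\varepsilon$.*

**Proof:** We have $\mu_{\max}\ge H_{ii}\ge a_i(1-\gamma h)$, so $a_{\max}/\mu\le K/(1-\gamma h)$. Theorem 2(b) now gives the first claim. The second is trivial for $K=1$. For $K>1$, Lemma 1 gives $c_{RG}(n)\ge\big(\frac{K-1}{K+1}\big)^n\ge e^{-2n/(K-1)}$. □

## 4. Applications

We now examine three families of problems, which show how far the theorems could be improved.

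### 4.1. A Lead of Half a Time Constant

Consider two states with transitions $s_1\to s_2$ and $s_2\to s_2$. Let $\gamma=1/2$, $d_1=1$ and $d_2=k\ge5$. Fix $\delta\in(0,1]$, so that $\alpha=2\delta/k$. Then

$$T=\begin{pmatrix}1-\alpha&\alpha\sqrt k/2\\0&1-\delta\end{pmatrix},\qquad H=\begin{pmatrix}1&-1/2\\-1/2&(k+1)/4\end{pmatrix}.$$

Here $0<\mu<1$ and $(1-\mu)(k+1-4\mu)=1$, so $1-\mu=(1+o(1))/k$ as $k\to\infty$. Moreover, $\alpha\mu_{\max}\le\alpha\operatorname{tr}H\le1$.

Fix $t>0$ and let $n=\lfloor t/\alpha\rfloor$, so that $\tau_n\to t$. The first row of $T^n$ has the entries $(1-\alpha)^n$ and $\frac{\sqrt k}{k-2}\big((1-\alpha)^n-(1-\delta)^n\big)$. Hence

$$c_{TD}(n)^2\ge(1-\alpha)^{2n}\Big(1+\frac{1+o(1)}k\Big),\qquad c_{RG}(n)^2=(1-\alpha)^{2n}\Big(1+\frac{2t+o(1)}k\Big).$$

For $t<1/2$ and large $k$, the RG algorithm is strictly ahead. So the threshold in Theorem 1 cannot be lowered below $1/2$ for any $\delta$.

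### 4.2. The Height of the Transient

Fix $n\ge2$ and take $n$ one-way corridors of $n-1$ states each. Every corridor has $n$ entrance states leading to its first state, and its last state leads to a common hub. From the hub the chain moves to a uniformly chosen entrance. The states thus form $n+1$ cyclically ordered layers, of sizes $n^2,n,\dots,n,1$.

Let $d_i=n^2$, $\alpha=1/n^2$ and $\gamma^{n+1}=1/3$. Then $\delta=1$, $T=\gamma P$ and $\alpha\mu=\|M^{-1}\|^{-2}$. The matrix $P^n$ maps the indicator of the hub to the indicator of the entrances, so $c_{TD}(n)\ge n/3$.

The symmetries of the chain act transitively on each layer. Averaging a nonnegative leading eigenvector of $M^{-\top}M^{-1}$ over them shows that $\|M^{-1}\|$ is attained at a unit vector $x\ge0$ with a constant value $x_j$ on layer $j$. The reciprocals of the layer sizes sum to at most 2, so $\sum_jx_j\le\sqrt2$ by the Cauchy–Schwarz inequality. Every entry of $M^{-1}x=\sum_t\gamma^tP^tx$ is therefore at most $\sqrt2/(1-\gamma^{n+1})=3/\sqrt2$. There are at most $2n^2$ states, so $\|M^{-1}\|\le3n$ and $\tau_n\ge1/(9n)$. It follows that

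$$c_{TD}(n)\ge\frac n3\ge\frac1{27\,\tau_n}.$$

Thus the error can rise by an arbitrarily large factor even without overshooting, and Theorem 2(a) is sharp up to a constant as $\tau_n\to0$.

### 4.3. Overshooting

Let $\delta>1$ be given. Take a single state with a self transition, $d_1=1$, $\gamma=1-1/\delta$ and $\alpha=\delta^2$. Then $\alpha a_1=\delta$ and $\alpha\mu=1$. For all $n\ge1$ we obtain $c_{RG}(n)=0$ and $c_{TD}(n)=(\delta-1)^n>0$. Hence the bound $\delta\le1$ in Theorem 1 cannot be replaced by any larger one.

The gridworld run quoted in the introduction lies outside this range. Its asymptotically optimal learning rate corresponds to $\delta\approx1.8$.

## 5. Linear Function Approximation

Theorem 1 does not extend to approximate representations, even on-policy. Take two states that lead to each other, with $D=I$, $R=0$ and $\gamma>0$, and use the single feature $\Phi=(1,-1)^\top$. Since $M\Phi=(1+\gamma)\Phi$, TD(0) multiplies the parameter by $1-2\alpha(1+\gamma)$ and the RG algorithm multiplies it by $1-2\alpha(1+\gamma)^2$. For every $\alpha\le1/(2(1+\gamma)^2)$ the RG algorithm stays strictly ahead for ever.

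The same happens with a table that is initialised at $w^0=\Phi$. The worst case in Definition 1 therefore cannot be replaced by a comparison for each individual initialisation.

## 6. Conclusions

We asked how long the RG algorithm can stay ahead of TD(0) in the error measure that it is designed to minimise. For a table and a common learning rate without overshooting, the answer is a bounded number of its own time constants, whatever the chain and the sampling distribution. For $\delta\le1/20$ the best such number lies between $1/2$ and $1$. We have not determined it exactly, and we have not optimised the constant 20 for larger learning rates. The proof rests on the nonnegativity of the TD(0) iteration matrix, a property that a comparison of eigenvalues alone does not use.

## Appendix

We first collect some elementary facts and prove two auxiliary lemmas. The plan is to bound $T^n$, entry by entry, by a multiple of the square of a contraction. We use the standard decomposition of a Markov chain into jumps and holding times. The two devices taken from semigroup theory are an exponential shift and the use of a resolvent to gain a factor $1/n$ (cf. Helffer & Sjöstrand, 2010).

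Assume $\delta\le1$ and write

$$\nu=\alpha\mu,\qquad p_i=A_{ii}=\alpha a_i,\qquad r_i=\alpha\sqrt{\mu d_i}\ \ge\sqrt{\nu p_i}.$$

The RG algorithm enters the proof only through the inequality

$$\|Ax\|^2=\alpha^2(D^{1/2}x)^\top H(D^{1/2}x)\ge\sum_ir_i^2x_i^2 .\tag{1}$$

The matrix $T$ is entrywise nonnegative. So is the similar matrix $T'=D^{1/2}TD^{-1/2}=I-\alpha DM$, which propagates $w-w^*$ under TD(0) and has row sums below one. By the Perron–Frobenius theorem, the spectral radius of $T$ is an eigenvalue $1-\lambda_1$ with $\lambda_1>0$. Inserting its eigenvector into (1) gives

$$\lambda_1\ge\sqrt{\nu p_{\min}} .\tag{2}$$

The $i$-th column $x$ of $A^{-1}=\sum_nT^n$ satisfies $x_i\ge1/p_i$. Inserting it into (1) gives $1\ge\nu/p_i$, so

$$\nu\le p_i\le\delta\le1 .\tag{3}$$

If $\nu=1$, then all $p_i=1$, and this column satisfies $\|x\|\le1\le x_i$. Hence $A=I$ and all claims are trivial. From now on let $\nu<1$.

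For a shift $0\le\lambda<\sqrt{\nu p_{\min}}$ define

$$q_i=\frac{p_i-\lambda}{1-\lambda}\in(0,1],\qquad g_i=\frac{\sqrt{\nu p_i}-\lambda}{\sqrt{p_i-\lambda}}>0 .$$

A *path* is a sequence of states $\pi=(i_0,\dots,i_k)$, $k\ge0$, in which consecutive states differ. Along a path we write $p_l,q_l,r_l,g_l$ for the values at $i_l$. The index $*$ denotes one position at which $p_l$, and hence $q_l$, is smallest. Let $X_0,\dots,X_k$ be independent, with $\Pr(X_l=t)=q_l(1-q_l)^{t-1}$ for $t=1,2,\dots$. Put

$$Y=X_0+\dots+X_k,\qquad f_\pi(n)=\Pr(Y=n+1).$$

**Lemma 2** *Fix $n$ and $\lambda$. Suppose that, for some number $C$, every path satisfies*

$$(1-\lambda)^{n+1}f_\pi(n)\le C\sum_{l=0}^kg_*g_l\sqrt{q_*/q_l}.\tag{4}$$

*Then $\|T^n\|\le C$ and $\|(T')^n\|\le C$.*

**Proof:** *Expansion in paths.* Give each path the weight

$$W(\pi)=\prod_{l=1}^kT_{i_{l-1}i_l}\Big/\prod_{l=0}^k(p_l-\lambda)\ \ge0 .$$

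Expand $(T^n)_{ij}$ and group the terms by their sequence of off-diagonal factors. Since $T_{ii}=(1-\lambda)(1-q_i)$ and $p_i-\lambda=(1-\lambda)q_i$, we obtain

$$(T^n)_{ij}=(1-\lambda)^{n+1}\sum_{\pi:\,i\to j}W(\pi)f_\pi(n).\tag{5}$$

By (2), the series $G=(A-\lambda I)^{-1}=\sum_{n\ge0}T^n/(1-\lambda)^{n+1}$ converges. Since $\sum_nf_\pi(n)=1$, equation (5) gives $G_{ij}=\sum_{\pi:\,i\to j}W(\pi)$.

*A contraction.* Let $U$ and $V$ be diagonal, with entries

$$U_i=\sqrt{r_i(r_i-\lambda)},\qquad V_i=\sqrt{(r_i-\lambda)/r_i}.$$

For any $x$ put $y=(A-\lambda I)x$. By (1) and the Cauchy–Schwarz inequality,

$$\sum_ir_i^2x_i^2\le\sum_i(y_i+\lambda x_i)^2\le\sum_ir_i\Big(\frac{y_i^2}{r_i-\lambda}+\lambda x_i^2\Big).$$

This rearranges to $\|Ux\|\le\|V^{-1}y\|$. Hence $Z=UGV$ satisfies $\|Z\|\le1$.

*Entrywise comparison.* If a path is cut at position $l$ into two paths that share the state $i_l$, their weights have the product $W(\pi)/(p_l-\lambda)$. Since $VU=\operatorname{diag}(r_i-\lambda)$,

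$$(Z^2)_{ij}=U_iV_j\sum_{\pi:\,i\to j}W(\pi)\sum_{l=0}^k\frac{r_l-\lambda}{p_l-\lambda}.\tag{6}$$

Both $U_i$ and $V_i$ are nondecreasing in $r_i$, and on a path from $i$ to $j$ we have $r_i,r_j\ge\sqrt{\nu p_*}$. Therefore $U_iV_j\ge\sqrt{\nu p_*}-\lambda$. The coefficient of $W(\pi)$ in (6) is thus at least

$$(\sqrt{\nu p_*}-\lambda)\sum_l\frac{\sqrt{\nu p_l}-\lambda}{p_l-\lambda}=\sum_lg_*g_l\sqrt{q_*/q_l}.$$

By (4) and (5), $0\le T^n\le CZ^2$ entrywise. The norm is monotone on nonnegative matrices, so $\|T^n\|\le C$.

Finally, $((T')^n)_{ij}=(r_i/r_j)(T^n)_{ij}$, and $(r_j/r_i)U_iV_j=V_iU_j$ obeys the same lower bound as $U_iV_j$. Hence $0\le(T')^n\le CZ^2$ as well. □

It remains to estimate sums of geometric random variables. With $x_+=\max\{x,0\}$, define

$$b_n=\max_{0\le q\le1}q(1-q)^n=\frac{n^n}{(n+1)^{n+1}},\qquad \beta(q)=\Big(1+\frac{5\,(q-\frac1{20})_+^3}{q^2}\Big)^{1/2}.$$

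The function $\beta$ is nondecreasing and equals one for $q\le1/20$.

**Lemma 3** *Let $q_0,\dots,q_k\in(0,1]$ have the minimum $q_*$. Then*

$$f_\pi(n)\le\frac1{n+1}\sum_{l=0}^k\sqrt{q_*/q_l}\qquad(n\ge0),\tag{7}$$

$$f_\pi(n)\le b_n\sum_{l=0}^k\beta(q_*)\beta(q_l)\sqrt{q_*/q_l}\qquad(n\ge1).\tag{8}$$

**Proof:** Let $J$ be the indicator of the event $Y=n+1$, so that $(n+1)f_\pi(n)=\sum_lE[X_lJ]$. Conditioning on all variables except $X_*$ gives

$$E[X_*J]\le\max_t\,tq_*(1-q_*)^{t-1}\le1,\qquad E[X_lJ]\le q_*E[X_l]=q_*/q_l\quad(l\ne*).$$

Since $q_*/q_l\le1$, this proves (7).

For $k=0$, inequality (8) follows from the definition of $b_n$. Let $k\ge1$ and write

$$(n+\tfrac12)f_\pi(n)=E[(X_*-\tfrac12)J]+\sum_{l\ne*}E[X_lJ].\tag{9}$$

*Step 1: lower bounds for $\beta$.* For $x,t\ge0$, the inequality of arithmetic and geometric means gives $x^3/q^2+2t^3q\ge3t^2x$. Taking $x=(q-\frac1{20})_+$ with $t=\frac14$ and with $t=\frac34$ yields

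$$\beta(q)^2\ge1+\tfrac{25}{32}(q-0.06),\qquad\beta(q)^2\ge1+\tfrac{135}{32}(q-0.1).\tag{10}$$

*Step 2: the terms with $l\ne*$.* Let $s=1/(1-q/2)$ and $\chi(q)=s+s(s-1)^2$. A geometric variable $X$ with parameter $q$ satisfies

$$\sum_t\Pr(X=t)^2=\frac q{2-q}\le\frac{q\chi(q)}2,\qquad\sum_tt^2\Pr(X=t)^2=\frac{1+(1-q)^2}{q(2-q)^3}=\frac{\chi(q)}{4q}.$$

Condition on all variables except $X_*$ and $X_l$. The conditional expectation of $X_lJ$ has the form $\sum_tt\Pr(X_l=t)\Pr(X_*=t'-t)$ for some integer $t'$. The Cauchy–Schwarz inequality therefore gives

$$E[X_lJ]\le\sqrt{\chi(q_*)\chi(q_l)/8}\;\sqrt{q_*/q_l}.$$

The power series of $\chi$ begins with $1+q/2+q^2/2$, has nonnegative coefficients and sums to 4 at $q=1$. This gives the first inequality in

$$\chi(q)\le1+\frac q2+\frac{q^2}2+2q^3\le\frac{31}{30}\,\beta(q)^2 .$$

For the second, bound $\beta^2$ from below by 1 on $(0,0.06]$, by the first line of (10) on $[0.06,0.2]$, and by the second line on $[0.2,1]$. The cubic is convex, so only the endpoints need checking. Its values at $0.06$, $0.2$ and $1$ are $1.032232$, $1.136$ and $4$. The lower bounds used at these points, multiplied by $31/30$, are at least $1.033$, $1.146$ and $4.9$.

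Since $31e/(30\sqrt8)<0.994$, we conclude that

$$e\,E[X_lJ]\le0.994\,\beta(q_*)\beta(q_l)\sqrt{q_*/q_l}.\tag{11}$$

*Step 3: the remaining term.* It is at most $\psi(q_*)$, where

$$\psi(q)=\max_{t=1,2,\dots}(t-\tfrac12)\,q(1-q)^{t-1}\le1 .$$

We claim that

$$e\,\psi(q)\le\beta(q)^2+0.006\sqrt q .\tag{12}$$

For $q\ge\frac12$ this holds because $\beta(\frac12)^2=2.8225>e$. For $q\le\frac12$ put $u=-\ln(1-q)$ and $v=(t-\frac12)u$. Using $ve^{-v}\le1/e$ and $u\ge2q/(2-q)$, we find

$$e\,(t-\tfrac12)\,q(1-q)^{t-1}=\frac{q\,ve^{1-v}}{u\sqrt{1-q}}\le\frac{1-q/2}{\sqrt{1-q}}=\sqrt{1+\frac{q^2}{4(1-q)}}\le1+\frac{q^2}4 .$$

If $q\le0.08$, then $q^2/4\le0.006\sqrt q$. If $0.08\le q\le\frac12$, then $q^2/4\le\frac{25}{32}(q-0.06)$, again by checking the endpoints, and (10) applies. This proves (12).

*Step 4: summation.* There is at least one $l\ne*$, and it satisfies $\beta(q_*)\beta(q_l)\sqrt{q_*/q_l}\ge\sqrt{q_*}$. The margin in (11) thus absorbs the last term of (12), and (9) becomes

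$$e\,(n+\tfrac12)f_\pi(n)\le\sum_{l=0}^k\beta(q_*)\beta(q_l)\sqrt{q_*/q_l}.$$

By Jensen's inequality, $\ln\frac1{eb_n}=\int_n^{n+1}\ln x\,dx\le\ln(n+\frac12)$. Hence $1/(e(n+\frac12))\le b_n$, which gives (8). □

### Proof of Theorem 2

Lemma 2 and (7) show that, for every admissible shift,

$$\|T^n\|\le\frac{(1-\lambda)^{n+1}}{(n+1)\min_ig_i^2}.\tag{13}$$

For $\lambda=0$ we have $g_i^2=\nu$, which gives (a). For $\lambda=\frac12\sqrt{\nu p_{\min}}$ we have $g_i^2\ge\nu/4$, which gives (c).

For (b) we may assume $n\ge1$. Put

$$\kappa=\frac1{n+1},\qquad\lambda=\frac{\tau_n-1}n .\tag{14}$$

Since $\tau_n\ge1$ and $\nu<1$, we have $0\le\lambda<\nu$, so the shift is admissible by (3). It satisfies

$$1-\lambda=\Big(1+\frac1n\Big)(1-\nu),\qquad\nu-\lambda=\kappa(1-\lambda).\tag{15}$$

Expanding the square in $g_i^2$ gives the identity

$$g_i^2=(\nu-\lambda)+\frac{\lambda(\sqrt{p_i}-\sqrt\nu)^2}{p_i-\lambda}.\tag{16}$$

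In particular $g_i^2\ge\nu-\lambda$. By (13) and (15), $\|T^n\|\le(1-\lambda)^n\le e(1-\nu)^n$. □

### Proof of Theorem 1

The second inequality is contained in Lemma 1, and the first is trivial for $n=0$. Let $n\ge1$ and use the shift (14). We claim that every state satisfies

$$g_i^2\ge(\nu-\lambda)\,\beta(q_i)^2 .\tag{17}$$

For $q_i\le1/20$ this is immediate from (16). Let $q_i>1/20$. The hypothesis $\tau_n\ge20\delta$ and (3) give

$$\kappa=\frac\nu{\tau_n}\le\frac1{20},\qquad\frac\lambda\kappa\ge n\lambda=\tau_n-1\ge20\delta-1 .$$

We also have $q_i\le p_i\le\delta$, $\ p_i-\nu=(1-\lambda)(q_i-\kappa)$ and $(\sqrt{p_i}+\sqrt\nu)^2\le4\delta$. Therefore (15) and (16) yield

$$\frac{g_i^2}{\nu-\lambda}-1=\frac\lambda\kappa\cdot\frac{(q_i-\kappa)^2}{q_i(\sqrt{p_i}+\sqrt\nu)^2}\ \ge\ \Big(5-\frac1{4\delta}\Big)\frac{(q_i-\frac1{20})^2}{q_i}\ \ge\ \frac{5(q_i-\frac1{20})^3}{q_i^2}.$$

This proves (17).

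By (8) and (17), condition (4) holds with

$$C=\frac{(1-\lambda)^{n+1}b_n}{\nu-\lambda}=(1-\lambda)^n\Big(\frac n{n+1}\Big)^n=(1-\nu)^n ,$$

where we used (15). Lemma 2 now gives $c_{TD}(n)=\|T^n\|\le(1-\alpha\mu)^n$.

In both proofs, Lemma 2 gives the same bounds for $\|(T')^n\|$. The RG algorithm propagates $w-w^*$ by the symmetric matrix $I-\alpha H$, whose powers have norm $c_{RG}(n)$. Both theorems therefore also hold for the error measure $\|w-w^*\|$. □
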